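# Minimal Fundamental Domains for Binary Programs with Symmetries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite group act affinely on a 0/1 polytope. Friedman showed that the points which maximize $2^{n-1}x_1+\cdots+2x_{n-1}+x_n$ over their orbits form a minimal fundamental domain. We derive this theorem from a single sum of squares identity. The proof needs no dimension count, relative interiors or change of inner product. For a finite group acting affinely on any polytope, the same identity determines exactly which linear functions give minimal fundamental domains.

## 1 Introduction

A symmetric integer program lists each of its solutions many times. In a bin packing model with identical bins, for instance, relabeling the bins changes the variables but not the packing, and a branching algorithm may have to rule out each relabeling separately. The known remedies include pruning the search tree [6] and keeping only the lexicographically largest solutions, as in the orbitopes of Kaibel and Pfetsch [5].

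Friedman [3] proposed keeping those points of the feasible polytope which maximize a fixed linear function over their orbits. His main result [3, Theorem 2] says that one function gives a minimal fundamental domain for every 0/1 polytope and every affine action of a finite group. Uniqueness of binary expansions settles the matter for the vertices. The work lies with the fractional points, where several members of an orbit can tie.

Friedman treats ties by showing that the domain has full dimension and that tied points lie on its boundary. Another route is to reduce the problem to the classical Dirichlet domains of orthogonal groups [4], which have been applied to integer programming by Margot [7] and generalized by Verschae, Villagra and von Niederhäusern [8] and by Eraşcu and Middeke [2].

In this paper we break all ties at once with an explicit formula: we mix a point with a small amount of every vertex, weighting each vertex by its own value. The idea of moving toward a point without ties comes from Dirichlet domains, and the weights are related to a matrix used by Bremner et al. [1] to compute symmetries of polyhedra. Our contribution is the observation that these weights reduce the theorem to one calculation inside the given polytope.

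Section 2 contains the definitions and the complete proof. Section 3 compares it with the earlier arguments, Section 4 treats other linear functions, and Section 5 concludes.

## 2 Group Actions and Fundamental Domains

Let $X\subset\mathbb R^n$ be a nonempty polytope with vertex set $V$. Let a finite group $G$ act on $X$ by affine maps $\phi_g:X\to X$. Each $\phi_g$ is an affine bijection of $X$, so it permutes $V$. We do not assume that $X$ has full dimension, or that the action is linear, orthogonal or faithful.

As in [3], a *fundamental domain* is a subset of $X$ which meets every orbit. It is *minimal* if none of its proper closed subsets is a fundamental domain. For an *ordering vector* $c\in\mathbb R^n$, put

$$F_c=\{x\in X \mid c^tx\ge c^t\phi_gx \quad \forall g\in G\}.$$

This polytope consists of the points which maximize $c^tx$ over their own orbits. Orbits are finite, so $F_c$ is a fundamental domain.

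**Theorem 1 (Friedman [3]).** *Suppose that $V\subseteq\{0,1\}^n$, and let $\hat c=(2^{n-1},\dots,2,1)$. Then $F_{\hat c}$ is a minimal fundamental domain, and it contains exactly one point from each orbit of vertices.*

Proof: Write $\ell(x)=\hat c^tx$. On $V$ this function is nonnegative, and it is injective because binary expansions are unique. This proves the claim about vertices.

Let $D\subseteq F_{\hat c}$ be a closed fundamental domain and let $x\in F_{\hat c}$. We must show that $x\in D$. For $\varepsilon>0$ form the convex combination

$$y=\frac1s\Big(x+\varepsilon\sum_{v\in V}\ell(v)\,v\Big)\in X,\qquad s=1+\varepsilon\sum_{v\in V}\ell(v). \tag{1}$$

For every $g\in G$,

$$
\begin{aligned}
s\big(\ell(y)-\ell(\phi_gy)\big)
&=\big(\ell(x)-\ell(\phi_gx)\big)+\varepsilon\sum_{v\in V}\ell(v)\big(\ell(v)-\ell(\phi_gv)\big)\\
&=\big(\ell(x)-\ell(\phi_gx)\big)+\frac\varepsilon2\sum_{v\in V}\big(\ell(v)-\ell(\phi_gv)\big)^2 .
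\end{aligned}\tag{2}
$$

The first equality holds because $\ell$ and $\phi_g$ are affine. The second holds because $\phi_g$ permutes $V$, so that $\sum_v\ell(v)^2=\sum_v\ell(\phi_gv)^2$.

Choose $g$ with $\phi_gy\in D$. Then $\phi_gy$ maximizes $\ell$ over the orbit of $y$, so the left side of (2) is at most zero. Every term in the last line is nonnegative, so $\ell(\phi_gv)=\ell(v)$ for all $v\in V$. By injectivity, $\phi_g$ fixes every vertex, and hence every point of $X$. Thus $y=\phi_gy\in D$. As $\varepsilon\to0$ we have $y\to x$, and since $D$ is closed, $x\in D$. □

For example, let $X=[0,1]^2$ and let $\phi_g$ exchange the two coordinates. The vertices $(0,0),(0,1),(1,0),(1,1)$ have weights $0,1,2,3$, so

$$y=\frac{x+\varepsilon(5,4)}{1+6\varepsilon}.$$

Identity (2) reads $(1+6\varepsilon)(y_1-y_2)=(x_1-x_2)+\varepsilon$. Every point with $x_1\ge x_2$ is therefore moved to a point of the square with $y_1>y_2$.

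## 3 Relations to Dirichlet Domains and Earlier Proofs

The heart of Theorem 1 is that each point of $F_{\hat c}$ is a limit of points of $X$ which are the unique maximizers in their orbits. The proofs differ in how they produce such points.

The proof in [3] first argues that $F_{\hat c}$ has the same dimension as $X$, since finitely many of its images cover $X$. It then writes a tied point as a convex combination of vertices to show that the constraint responsible for the tie is nontrivial, and concludes that the point is not in the relative interior. A last step, left implicit there, is that a polytope is the closure of its relative interior. Formulas (1) and (2) replace all of these steps.

The classical argument (see [4, Theorem 3.1.2]) concerns a finite group of orthogonal matrices acting on all of $\mathbb R^n$. There one can break ties by moving toward $c$ itself, provided that only the identity fixes $c$, because

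$$c^tc-c^tAc=\tfrac12\|c-Ac\|^2$$

for every orthogonal matrix $A$. This is the model for (2).

However, minimality in $\mathbb R^n$ does not automatically pass to an invariant polytope. For the coordinate permutation $(1\,2)(3\,4)$ and $c=(1,0,1,0)$, the half-space $x_1+x_3\ge x_2+x_4$ is a minimal fundamental domain in $\mathbb R^4$. Yet it contains the whole segment from $(1,0,0,1)$ to $(0,1,1,0)$, which the permutation reverses.

To obtain Theorem 1 from the classical argument, one passes to the affine hull of $X$, moves the origin to the barycenter of the vertices and constructs an invariant inner product. One then represents the ordering function by a vector, checks its stabilizer, and scales it into $X$, using the fact that the barycenter is a relative interior point. None of this is needed in Section 2, where $y$ lies in $X$ by construction. The two arguments are linked by the equation $\sum_v\ell(v)v=Q\hat c$, where $Q=\sum_v vv^t$. In homogeneous coordinates, this is the matrix whose inverse supplies an invariant inner product in [1].

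Finally, Eraşcu and Middeke [2, Theorem 2.8] give a short argument, without inner products, for permutation groups on $\mathbb R^n$ and polynomial ordering functions. It uses without proof that the weak inequalities describe the closure of the set defined by the strict ones. In our setting, that is precisely the step supplied by (2).

## 4 Ordering Vectors

The proof of Theorem 1 uses very little about $\hat c$ or about integrality. It leads to the following counterpart of the trivial stabilizer condition for Dirichlet domains. For an ordering vector $c$, let

$$H_c=\{g\in G\mid c^t\phi_gx=c^tx\quad\forall x\in X\}.$$

Since the maps are affine, it suffices to check this condition for $x\in V$.

**Theorem 2.** *Let a finite group $G$ act affinely on a nonempty polytope $X\subset\mathbb R^n$, and let $c\in\mathbb R^n$. Then $F_c$ is minimal if and only if every element of $H_c$ acts as the identity on $X$.*

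Proof: Let $\ell(x)=c^tx+b$, with the constant $b$ chosen so that $\ell\ge0$ on $X$. Then (1) and (2) remain valid for every $x\in F_c$. The proof of minimality in Theorem 1 used injectivity only to show that an element of $H_c$ fixes $X$ pointwise. So that proof shows that the condition is sufficient.

Conversely, suppose that some $h\in H_c$ moves a point $u\in X$. Define $y$ by (1), with any $x\in F_c$ and $\varepsilon=1$. By (2), $y$ satisfies strictly the constraint of every $g\notin H_c$, while the other constraints hold on all of $X$. Hence all points of $X$ near $y$ belong to $F_c$. One of them, say $p$, is moved by $\phi_h$: take $p=y$ if $\phi_hy\ne y$, and otherwise take $p=(1-\lambda)y+\lambda u$ for a small $\lambda>0$.

Choose an open neighborhood $B$ of $p$ in $X$ which is disjoint from $\phi_h(B)$. If $q\in F_c\cap B$, then $\phi_hq$ has the same orbit and the same value as $q$, so $\phi_hq\in F_c\setminus B$. Thus $F_c\setminus B$ is a closed fundamental domain which omits $p$, and $F_c$ is not minimal. □

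For example, let the symmetric group permute the columns of the matrices in $[0,1]^{r\times k}$. Then $F_c$ is minimal exactly when the columns of $c$ are distinct. In particular, for every $r$ we may take $c_{1j}=k-j$ and set all other entries to zero.

Consequently, the lower bound of $r/k^2$ bits in [3, Theorem 6] does not hold for minimality as defined through closed subsets. The argument given there concerns a different requirement, that only one vertex be kept from each orbit. Theorem 1 establishes both properties for $\hat c$.

## 5 Conclusions

For a finite group acting affinely on a 0/1 polytope, the minimality of Friedman's fundamental domain follows from one identity, obtained by weighting each vertex by its value. The same identity characterizes the ordering vectors which give minimal domains on an arbitrary polytope. The sum over vertices is used only in the proofs and never has to be computed, so the separation algorithms of [3] are unaffected.
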